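# The Price of an Unknown Return Window in Budget-Constrained and Deadline-Driven Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Budget-Constrained and Deadline-Driven Multi-Armed Bandit with Delay (BD-MAB) of Sawwan and Wu, a player spends a budget $B$ on $K$ arms and keeps the rewards that return by a deadline $T$. We first show that the logarithmic regret claimed for this model is impossible. If a fraction $\rho<1$ of the returns is guaranteed to survive, the best competitive ratio is asymptotically $\rho+(1-\rho)/K$. We then let the player wait, pull in bursts, and see time stamps. Suppose that surviving returns arrive within an unknown window $D$. Our main result determines, up to a factor $O(\log T)$, every worst-case regret profile that one policy can attain across all windows. Adaptation has a polynomial price. For fixed $K$ and $T$ of order $B^2$, regret $\tilde O(\sqrt B)$ needs $T/D\approx\log_2\log B$ when $D$ is known. It needs $T/D\approx2\log_2\log B$ if regret must also be polynomially sublinear at every window $\delta T$ with $\delta<1/2$. A policy that only waits, without bursts or time stamps, attains this second threshold.**

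***Index Terms*—Adaptation, budget-constrained, deadline, delayed feedback, lower bounds, multi-armed bandit.**

## I. Introduction

An advertiser pays for a placement today and learns its value later, if ever. Sawwan and Wu [1] model this situation by the BD-MAB problem. The player pulls arms until its budget is gone and then collects returns until a much later deadline. Returns that miss the deadline are dead, so an arm's value depends on the fraction of its returns that survive.

The difficulty is that a slow return looks like a dead one until it arrives. We show that this forces linear regret in the model of [1], contrary to Theorem 2 of that paper.

The long deadline suggests a remedy: spend part of the budget, wait, and spend more. If surviving returns take at most $D$ rounds and $D$ is known, there is time for $\lfloor T/D\rfloor$ batches. When $D$ is unknown, silence never proves that a batch has finished returning. In any round $t$, a group of returns with delay $t+1$ may be about to reveal that the spending so far was wasted. The regret promised for window $t+1$ therefore limits exploration up to round $t$, even when the true window is much shorter. This links all windows together and can take away half of the useful time.

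This paper makes three contributions.

- We find the optimal competitive ratio in the original model (Theorem 1).
- For a player with waiting, bursts and time stamps, we give inequalities that every regret profile obeys (Theorem 2). Every solution of these inequalities is attained up to a logarithmic factor (Theorem 3).
- We show that guarding against all windows $\delta T$ with $\delta<1/2$ doubles the ratio $T/D$ needed for square-root regret. The doubled ratio is achievable with the feedback of [1] (Theorem 4 and Corollary 2).

## II. Related Work

Ding *et al.* [2] studied budgeted bandits with random costs and immediate feedback. Vernade *et al.* [3] studied censored conversions with a known delay law. Manegueu *et al.* [4] allowed unknown arm-dependent delays. They used the ambiguity between late and absent rewards to prove polynomial lower bounds and an impossibility of adapting to a tail exponent. Theorem 1(a) uses the same ambiguity. Their player pulls in every round, so the question of when to spend does not arise. Theorem 1(b) diversifies over partially identified values, an idea developed for treatment choice by Manski [5] and Stoye [6].

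Perchet *et al.* [7] and Gao *et al.* [8] obtained the regret exponent $1/(2-2^{1-M})$ for $M$ batches. Our known-window exponent is theirs. We also use their square-root grid and elimination scheme, and Lemma 1 is a delayed form of their testing argument. Qiao and Wu [9] let the environment impose the batch sizes. Thananjeyan *et al.* [10] minimize the cost of identifying a good arm in a known number of rounds. Here the player chooses the batch sizes, but does not know how many batches fit and is never told that one has ended.

Describing adaptation by a frontier of attainable guarantees follows Lattimore [11] and Hadiji [12], who treat other problems. To our knowledge, the frontier below and its factor of two are new.

## III. Background and Problem Formulation

### A. Environment and Constraints

There are $K\ge2$ arms, an integer budget $B>K$, and rounds $0,\dots,T$. Put $b=B/K$. A pull of arm $i$ independently draws three values:

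- a reward in $[0,1]$ with mean $\mu^r(i)$;
- a cost in $\{1/w,2/w,\dots,1\}$ with mean $\mu^c(i)\ge\sigma$, which is observed at once;
- a delay in $\{0,1,\dots\}\cup\{\infty\}$ with distribution function $F_i$.

A pull that overruns the budget earns nothing and ends the pulling. There are thus at most $wB$ pulls, and we assume $T\ge wB$. A reward is collected if it arrives by round $T$.

As in [1], $F_i(0)\ge\kappa$ and $1-F_i(T)\le\gamma$. We assume $0<\kappa,\gamma<1$, so that dead returns are possible. The guaranteed surviving fraction is
$$\rho=\max\{\kappa,1-\gamma\}<1.$$

### B. Protocols

Consider a pull in round $s$ with delay $d$.

- *Original protocol* [1]: The player pulls once per round until the budget is gone. The return appears at the end of round $s+d$, labelled only with its arm.
- *Waiting protocol*: The player may also skip rounds.
- *Burst protocol*: The player may make any number of pulls in a round, and each return identifies its pull. The return appears at the start of round $s+d$, or at once if $d=0$.

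Each protocol can imitate the previous ones, so lower bounds for the burst protocol apply to all three. Policies may be randomized.

Bursts themselves are a convenience. Replace each burst round by one round per pull followed by one idle round, and use the time stamps to hold back feedback until it is due. The same rewards then arrive by round $T+wB$.

### C. Expected Regret and Metrics

Define
$$v_i(d)=\frac{\mu^r(i)F_i(d)}{\mu^c(i)},\qquad v^*=\max_i v_i(T),\qquad \tau(d)=\max_i\big(F_i(T)-F_i(d)\big).$$
Following [1], $\mathit{Regret}=Bv^*-\mathbb E[\text{collected reward}]$.

An instance *has window* $D\in\{1,\dots,T\}$ if $\tau(D)=0$. The *profile* $R(D)$ of a policy is the supremum of its regret over instances with window $D$. It is nondecreasing in $D$.

**Definition.** A nondecreasing function $U:\{1,\dots,T\}\to[\sqrt b,b]$ is *admissible* if it meets two conditions. First, $U(D)=b$ for $D>T/2$. Second, for all integers $D,k\ge1$ with $t=T-(k+1)D\ge0$,
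$$U(D)^{2-2^{1-k}}\,U(h)^{2^{-k}}\ge b,\qquad\text{where } h=\begin{cases}1,&t<D,\\ t+1,&t\ge D.\end{cases}\tag{1}$$

We will show that the attainable guarantees are the functions $KU$ with $U$ admissible, up to a logarithmic factor. An equivalent form of (1) is
$$U(D)\ge\sqrt b\,\big(b/U(h)\big)^{1/(2^{k+1}-2)}.\tag{2}$$

## IV. The Solution of the Problem

Put $L=3\ln T$ and $e(y)=4L/(\sigma^2\sqrt y)$. Both of our algorithms maintain a working window $d$, a sample level $y$, and a set $A$ of active arms. They use four operations and halt if the budget runs out.

- *Review*: For $i\in A$, compute $\hat v_i=\hat g_i/\max\{\sigma,\hat c_i\}$ from the first $\lceil y\rceil$ pulls of $i$. Here $\hat c_i$ is their average cost and $\hat g_i$ is their counted reward per pull.
- *Eliminate*: Remove every arm with $\hat v_i<\max_{j\in A}\hat v_j-2e(y)$.
- *Top up*: Pull each active arm until it has at least $\lceil y\rceil$ pulls.
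- *Commit*: Spend the remaining budget on an active arm maximizing $\hat v_i$.

Algorithm 1 is for the burst protocol and counts the rewards with delay at most $d$. Its initial pulls, called probes, monitor the window throughout the game.

**Algorithm 1** Window-Adaptive Elimination

```
Input: an admissible U.
In round 0, pull each arm ⌈U(1)⌉ times (the probes).
d ← 1;  y ← U(1);  A ← all arms.
for t = 1, ..., T do
    if, for some arm, more than a fraction 2L·U(t)/b
       of its probes have delay in (d, t] then
        d ← t;  y ← U(1);  A ← all arms.        // reset
    if t ≤ T − d and d divides T − t then
        Review.
        if t = T − d then Commit and stop.
        Eliminate;  y ← min{U(t+1), U(d)·√y};  Top up.
```

Algorithm 2 is for the waiting protocol. It counts every reward received so far, so it needs no time stamps.

**Algorithm 2** Probe and Wait

```
Pull each arm ⌈√b⌉ times (the probes).
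Wait until round ⌊T/2⌋ has ended.
d ← max{1, last round in which a return arrived}  (1 if none).
k ← ⌊(T/2 − wB)/d⌋;  stop if k < 1.
u ← b^(1/2 + 1/(4(2^k − 1)));  y ← √b;  A ← all arms.
repeat k − 1 times
    Review;  Eliminate;  y ← u·√y;  Top up;  wait d rounds.
Review;  Commit.
```

## V. Regret Analysis

We begin with the original protocol. We then prove that admissibility is necessary and sufficient, and finally derive the price of adaptation.

### A. The Original Protocol

**Theorem 1.** *Let $T\ge2wB$ and $\alpha=\rho+(1-\rho)/K$. In the original protocol:*

*(a) Every policy collects at most $\alpha Bv^*$ in expectation on some instance with window $B$, $v^*=1$, and all gaps equal to $1-\rho$.*

*(b) Some policy collects at least $\alpha Bv^*-O(B^{2/3})$ in expectation on every instance with window $T-wB$. The implied constant depends only on $K,\kappa,\sigma$.*

The window in (b) makes survival independent of the round of the pull, as the regret formula of [1] presumes.

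*Proof.* (a) Let all rewards and costs be $1$, and give every arm delay $0$ with probability $\rho$. In instance $j$, the remaining mass is at delay $B$ for arm $j$ and at $\infty$ for the other arms. Pulling ends in round $B-1$, so the pull counts have the same law in all $K$ instances. Some arm $j$ has expected count at most $B/K$. In instance $j$ the expected reward is then at most $\rho B+(1-\rho)B/K$.

(b) We claim that every $z\in[0,\infty)^K$ has a probability vector $p$ with
$$\sum_ip_is_iz_i\ge\alpha\max_js_jz_j\quad\text{for all }s\in[\rho,1]^K.\tag{3}$$
Consider the matrix game with entries $z_i(\rho+(1-\rho)\mathbb I\{i=j\})-\alpha z_j$. For a distribution $q$ on columns, put $V=\max_iz_i(\rho+(1-\rho)q_i)$. By concavity,
$$\sum_jq_jz_j\le V\sum_j\frac{q_j}{\rho+(1-\rho)q_j}\le\frac V\alpha .$$
So some row has nonnegative payoff against $q$. The minimax theorem gives $p$ with $p_jz_j+\rho\sum_{i\ne j}p_iz_i\ge\alpha z_j$ for every $j$. Multiplying by $s_j$ and using $s_i\ge\rho s_j$ proves (3).

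Now let $z_i=\mu^r(i)/\mu^c(i)$, $s_i=F_i(T)$, $n=\lceil B^{2/3}\rceil$ and $B'=B-K(n+1)$. We may assume $B'>0$. Pull each arm $n$ times. Let $\hat z_i$ be the mean of its received rewards (zero if there are none), divided by the larger of $\sigma$ and its average cost. At least $\kappa n/2$ of its rewards arrive, except with probability $e^{-\kappa n/8}$. Rewards are independent of delays, so $\mathbb E\|\hat z-z\|_\infty=O(B^{-1/3})$.

Choose $p$ for $\hat z$. Pull each arm $i$ in turn until its new spending reaches $p_iB'$, and spend any remainder arbitrarily. Each overshoot is at most $1$, so this is feasible. By Wald's identity and (3), the conditional expected reward is at least
$$B'\sum_ip_is_iz_i\ge B'\big(\alpha v^*-2\|\hat z-z\|_\infty\big).\qquad\square$$

On the instances in (a), Theorem 2 of [1] asserts regret $O(\log B)$, whereas one of them has regret at least $(1-\rho)(1-1/K)B$. Inequality (22) of [1] fails here: the estimated value of the optimal arm concentrates at $\rho$, but its true value is $1$.

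### B. Every Profile Is Admissible

**Theorem 2.** *Let $C=2^{19}/(1-\rho)$. For every policy in the burst protocol, the function $U(D)=\min\{b,\,CR(D)/K\}$ is admissible.*

Fix a policy and a window $D$, and put $\theta=(1-\rho)/4$. All instances in this subsection have unit rewards, unit costs, and mass at least $\rho$ at delay $0$. They therefore satisfy the constraints of Section III. The reference instance, with law $P_0$, has these delay probabilities:

| Arm | Delay $0$ | Delay $D$ | Delay $\infty$ |
|---|---|---|---|
| $1$ | $\rho+\theta$ | $\theta$ | $2\theta$ |
| $2,\dots,K$ | $\rho$ | $2\theta$ | $2\theta$ |

Let $n(t)$ count all pulls through round $t$, and let $S(t)$ count those of arms $2,\dots,K$. Both vanish for $t<0$.

With unit rewards and costs, regret is the expectation of a sum of nonnegative terms. Each unspent unit contributes $v^*$, and a pull of arm $i$ in round $s$ contributes $v^*-F_i(T-s)$. Under $P_0$, each unit not spent by round $T-D$ contributes at least $\theta$. Hence
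$$\theta\,\mathbb E_0[B-n(T-D)]\le R(D).\tag{4}$$
The next lemma limits how fast spending can grow.

**Lemma 1.** *For every integer $t\le T-D$, every $x\ge1$ and every $\varepsilon\in(0,1]$,*
$$P_0\Big(S(t)\le Kx,\ \ n(t+D)>\frac{64R(D)\sqrt x}{\theta\varepsilon^2}\Big)\le\varepsilon .$$

*Proof.* Modify the policy so that it quits instead of making a pull that would cause $S(t)>Kx$. It quits exactly when the original policy has $S(t)>Kx$, and otherwise the two coincide. Under $P_0$, the modified policy pulls some arm $i\ge2$ at most $Kx/(K-1)\le2x$ times in expectation through round $t$.

Put $\Delta=\varepsilon\theta/(8\sqrt x)$. Define $P_\pm$ by giving arm $i$ mass $2\theta\pm\Delta$ at $D$ and $2\theta\mp\Delta$ at $\infty$. Both instances have window $D$.

Through round $t+D$, a pull made after round $t$ reveals only whether its delay is zero. That indicator has the same law in all three instances. Apply the chain rule and $\mathrm{KL}\le\chi^2$ to the modified policy's history through round $t+D$. Its divergence from $P_0$ to either $P_\pm$ is at most
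$$2x\Big(\frac{\Delta^2}{2\theta+\Delta}+\frac{\Delta^2}{2\theta-\Delta}\Big)\le\frac{4x\Delta^2}\theta=\frac{\varepsilon^2\theta}{16}.$$
By Pinsker's inequality, both total variation distances are at most $\varepsilon/8$.

The threshold in the lemma is $m=8R(D)/(\varepsilon\Delta)$. Under $P_-$, the original policy pulls arm $i$ at most $R(D)/\Delta$ times in expectation. So this count exceeds $m/2$ with probability at most $\varepsilon/4$. Under $P_+$, the same holds for the total count of the other arms.

If $n(t+D)>m$, one of these two counts exceeds $m/2$ by round $t+D$. Intersect each of the two events with $\{S(t)\le Kx\}$ and transfer it to $P_0$. The total probability is at most $2(\varepsilon/4+\varepsilon/8)\le\varepsilon$. $\square$

*Proof of Theorem 2.* The function $U$ is nondecreasing because $R$ is. Fix $D$ with $U(D)<b$, so that $R(D)=KU(D)/C<B/C$. Since $C\theta=2^{17}$, inequality (4) and Markov's inequality give
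$$P_0\big(n(T-D)>B/2\big)>1/4.\tag{5}$$
The threshold in Lemma 1 now equals $KU(D)\sqrt x/(2^{11}\varepsilon^2)$.

*Step 1: long windows.* Suppose $D>T/2$. Apply Lemma 1 with $t=T-2D<0$, $x=1$ and $\varepsilon=1/4$. The threshold is below $B/2$, which contradicts (5). Thus $U=b$ above $T/2$, and our fixed $D$ is at most $T/2$.

*Step 2: iterating the growth bound.* Put $t_j=T-(j+1)D$. Suppose that $k\ge1$, $t_k\ge0$, and $\mathbb E_0S(t_k)\le Ka$ for some $a\ge1$. Suppose also that $k=1$ or $U(D)\ge1$. Define
$$y_k=a,\qquad y_{j-1}=U(D)\sqrt{y_j},\qquad x_j=16^jy_j/2,\qquad\varepsilon_j=2^{-j-3}.$$
For $1\le j\le k$ we have $x_j\ge1$ and $U(D)\sqrt{x_j}/(2^{11}\varepsilon_j^2)\le x_{j-1}$. Lemma 1 gives
$$P_0\big(S(t_j)\le Kx_j,\ n(t_{j-1})>Kx_{j-1}\big)\le\varepsilon_j .$$
Markov's inequality gives $P_0(S(t_k)>Kx_k)\le1/8$. Since $S\le n$, a union bound yields $P_0(n(T-D)>Ky_0/2)\le1/4$. Comparing with (5),
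$$U(D)^{2-2^{1-k}}a^{2^{-k}}=y_0>b.\tag{6}$$
The choice $k=1$, $a=b$ is always allowed. It shows that $U\ge\sqrt b>1$ everywhere, so (6) is available for every $k$.

*Step 3: other windows limit early spending.* Let $t=t_k$ and take $h$ from (1). We build an instance with window $h$.

- If $t<D$, move every arm's mass at $D$ to $\infty$.
- If $t\ge D$, move mass $\theta$ of arm $1$ from $\infty$ to $t+1$.

In both cases, the history through round $t$ has the same law as under $P_0$, and arm $1$ beats every other arm by $\theta$. Hence $\mathbb E_0S(t)\le\min\{B,R(h)/\theta\}\le KU(h)$. Taking $a=U(h)$ in (6) proves (1).

Finally, if $U(D)=b$, then (1) follows from $U(h)\ge1$. $\square$

### C. Every Admissible Profile Is Attained

Draw each arm's sequence of outcomes in advance. Let $G$ be the event that the following hold for all arms, all $1\le d\le T$ and all $1\le n\le\lceil b\rceil$.

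- Over the first $n$ pulls, the averages of the cost and of reward$\,\times\,\mathbb I\{\text{delay}\le d\}$ are within $\sqrt{L/n}$ of their means.
- The fraction $\hat p$ of probes with delay in $(d,T]$ and its mean $p$ satisfy
$$\hat p\le2p+L/\sqrt b,\qquad p\le2\hat p+2L/\sqrt b.\tag{7}$$

By Hoeffding's inequality, the first item fails with probability at most $8BTe^{-2L}\le1/T$. A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Each arm has at least $\sqrt b$ probes, so each inequality in (7) fails with probability at most $e^{-L}$. Altogether $P(G^c)\le3/T$.

We will also use the following bound, valid for $g\in[0,1]$ and $c\ge\sigma$:
$$\Big|\frac{\hat g}{\max\{\sigma,\hat c\}}-\frac gc\Big|\le\frac{|\hat g-g|+|\hat c-c|}{\sigma^2}.\tag{8}$$

In the next lemma, reviews before the last reset of Algorithm 1 are disregarded. If the budget runs out early, the actual pulls are an initial segment of those planned, and the same bounds apply.

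**Lemma 2.** *Fix $\lambda\ge1/\sqrt b$. Suppose that on $G$ there are $d$ and $u\le2\lambda b$ such that:*

1. *the budget is exhausted by round $T-d$, and $\tau(d)\le10L\lambda$;*
2. *each arm has at most $2u$ pulls before the first review;*
3. *every review at level $y$ has $|\hat v_i-v_i(d)|\le e(y)$ for all active arms;*
4. *each new level is at most $u\sqrt y$, and the level at commitment satisfies $u\sqrt y\ge b$.*

*Then $\mathit{Regret}\le125L\lambda B/\sigma^2$.*

*Proof.* Let pull $j$ use arm $a_j$ in round $s_j$. Let $Z$ be the total cost, including any final overrunning pull. Wald's identity gives $\mathbb E\sum_j\mu^c(a_j)=\mathbb EZ\le2B$ and
$$\mathit{Regret}\le1+\mathbb E\Big[v^*(B-Z)+\sum_j\mu^c(a_j)\big(v^*-v_{a_j}(T-s_j)\big)\Big].$$
The bracket is at most $2T/\sigma$, so $G^c$ contributes at most $6/\sigma$.

On $G$ we have $Z\ge B$. With $\Delta_i=\max_jv_j(d)-v_i(d)$, condition 1 gives
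$$v^*-v_{a_j}(T-s_j)\le\Delta_{a_j}+10L\lambda/\sigma .$$
The second term contributes at most $20L\lambda B/\sigma$.

By condition 3, an arm with $\Delta_i=0$ is never eliminated, and an arm that survives a review at level $y$ has $\Delta_i\le4e(y)$. It is then topped up to at most $2u\sqrt y$ pulls. Using also condition 2 and $\Delta_i\le1/\sigma$, the product of $\Delta_i$ and the arm's count before commitment is at most $32Lu/\sigma^2$. Summing over arms gives at most $64L\lambda B/\sigma^2$.

The committed arm has $\Delta_i\le2e(y)\le16L\lambda/\sigma^2$ by condition 4. It contributes at most $32L\lambda B/\sigma^2$. Adding all terms and using $\lambda B\ge1$ proves the lemma. $\square$

The resulting guarantee covers all delay laws in the model, including those with no short window.

**Theorem 3.** *Let $U$ be admissible. In the burst protocol, for every instance and every $D$, Algorithm 1 satisfies*
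$$\mathit{Regret}\le375\,\sigma^{-2}\ln T\cdot\max\{KU(D),\,B\tau(D)\}.$$
*In particular, $R(D)\le375\,\sigma^{-2}KU(D)\ln T$ for all $D$ simultaneously.*

*Proof.* Put $\lambda=\max\{U(D)/b,\tau(D)\}$. Regret never exceeds $B/\sigma$, so we may assume $\lambda<1/2$. Let $D'$ be the largest index with $U(D')\le2\lambda b$. Then $D\le D'\le T/2$. We check Lemma 2 on $G$.

Since $d\le t$ throughout, there is no commitment before round $T/2$. After the reset test in round $D$, each arm has at most a fraction $2L\lambda$ of its probes in $(d,D]$. By (7), the fraction in $(D,T]$ is at most $2\lambda+L\lambda\le2L\lambda$. The value of $d$ never decreases, so from then on the fraction in $(d,T]$ is at most $4L\lambda$.

The reset threshold exceeds $4L\lambda$ after round $D'$. The final value of $d$ is therefore at most $D'$, and commitment occurs in round $T-d$. By (7), $\tau(d)\le10L\lambda$. This gives condition 1.

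Take $u=U(d)\le2\lambda b$. A top-up in a round $t<d$ has level at most $U(t+1)\le u$, and $U(1)\le u$. This gives condition 2. All pulls used in a review are at least $d$ rounds old, so (8) gives condition 3.

For condition 4, put $t_j=T-(j+1)d$ and $k=\lfloor T/d\rfloor-1\ge1$. The reviews occur in rounds $t_{k-1},\dots,t_0$, and the levels are
$$y_k=U(1),\qquad y_j=\min\{U(t_j+1),\,u\sqrt{y_{j+1}}\}\quad(1\le j<k).$$
Write $h_k=1$ and $h_j=t_j+1$ for $j<k$. These are the indices that (1) assigns to the pairs $(d,j)$. Let $j\ge1$ be the smallest index with $y_j=U(h_j)$. Unrolling the recursion from there and applying (1),
$$u\sqrt{y_1}=u^{2-2^{1-j}}U(h_j)^{2^{-j}}\ge b.\qquad\square$$

**Theorem 4.** *In the waiting protocol, Algorithm 2 satisfies*
$$R(D)\le375\,\sigma^{-2}\ln T\cdot K\,b^{\frac12+\frac1{4(2^{k_D}-1)}}$$
*for every $D$ with $k_D=\lfloor(T/2-wB)/(D+wB)\rfloor\ge1$.*

*Proof.* The bound is trivial for $b<2$. Otherwise the probes take at most $B$ rounds, and every surviving probe returns by round $D+wB\le T/2$. Hence $d\le D+wB$ and $k\ge k_D$. No probe has delay in $(d,T]$, so on $G$ we get $\tau(d)\le2L/\sqrt b$ from (7).

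Apply Lemma 2 with $\lambda=b^{-1/2+1/(4(2^{k_D}-1))}$, noting that $\sqrt b\le u\le\lambda b$. The last pull occurs by round $T/2+wB+(k-1)d\le T-d$. Conditions 1 and 2 follow. Starting from $\sqrt b$, the iterates of $y\mapsto u\sqrt y$ increase, and the $k$-th equals $b$. This gives condition 4.

At a review, each active arm has exactly $\lceil y\rceil$ pulls. Its received rewards include all those with delay at most $d$ and none with delay above $T$. Therefore
$$|\hat g_i-\mu^r(i)F_i(d)|\le\sqrt{L/y}+\tau(d)\le3L/\sqrt y .$$
Inequality (8) gives condition 3. $\square$

### D. The Price of Adaptation

From now on, fix $K,\sigma,w,\kappa,\gamma$ and let $B\to\infty$ with $T=\lceil(B/\sigma)^2\rceil$, the deadline used in the experiments of [1]. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log B$. Statements refer to the burst protocol unless noted.

**Corollary 1.** *Let $M=\lfloor T/D\rfloor$ and $a_M=1/(2-2^{1-M})$.*

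*(a) The smallest attainable $R(D)$ is $\tilde\Theta(B^{a_M})$.*

*(b) If $M\ge2$ is fixed and $R(D)=\tilde O(B^{a_M})$, then $R(1)=\tilde\Omega(B^{a_M})$.*

Thus a policy that is optimal for one such window gains nothing in the exponent from any shorter window.

*Proof.* The case $M=1$ is immediate. For $M\ge2$, take $U$ from Theorem 2 and $k=M-1$ in (1). This gives
$$U(1)\,U(D)^{2^M-2}\ge b^{2^{M-1}}.$$
Part (b) follows. So does the lower bound in (a), because $U(1)\le U(D)$.

For the upper bound, let $U=b^{a_M}$ on $[1,D]$ and $U=b$ beyond. A constraint (1) is automatic if either argument of $U$ exceeds $D$. Otherwise $t<D$, which forces $k\ge M-1$, and the constraint holds again. Theorem 3 applies. $\square$

Call a sequence of policies *robust* if, for every fixed $\delta\in(0,1/2)$, there is $\varepsilon>0$ with $R(\lfloor\delta T\rfloor)=O(B^{1-\varepsilon})$. Windows above $T/2$ are excluded because they force linear regret.

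**Corollary 2.** *Let $D=D(B)$ and $\ell=\log_2\log B$.*

*(a) The bound $R(D)=\tilde O(\sqrt B)$ requires $T/D\ge(1-o(1))\ell$. It is attainable when $T/D\ge\ell$.*

*(b) For robust policies it requires $T/D\ge(2-o(1))\ell$. Algorithm 2 is robust and attains it in the waiting protocol whenever $T/D\ge2\ell$.*

*Proof.* Part (a) follows from Corollary 1(a), since $a_M-1/2=1/(2^{M+1}-2)$.

For (b), fix $\delta<1/2$. Put $D'=\lfloor\delta T\rfloor$ and $k=\lfloor(T-D')/D\rfloor$. By (a), $D\le D'$ for large $B$. Then $k\ge1$ and $0\le T-(k+1)D<D'$, so $h\le D'$ in (2). Theorem 2 gives
$$U(D)\ge\sqrt b\,\big(b/U(D')\big)^{1/(2^{k+1}-2)}.$$
Robustness gives $b/U(D')=\Omega(B^\varepsilon)$. If $U(D)=\tilde O(\sqrt B)$, it follows that $2^k=\Omega(\log B/\log\log B)$. Hence $(1-\delta)T/D\ge(1-o(1))\ell$. Now let $\delta\uparrow1/2$.

By Theorem 4, Algorithm 2 has regret $\tilde O(B^{3/4})$ at every fixed $\delta<1/2$, so it is robust. If $T/D\ge2\ell$, then $k_D\ge\ell-2$ for large $B$, and the same theorem gives $\tilde O(\sqrt B)$. $\square$

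## VI. A Worked Example

Suppose that we demand $R(1)=\tilde O(\sqrt B)$ and then make the regret as small as possible, starting from the longest windows. Table I shows the resulting exponents of $B$ for $D=\lfloor\delta T\rfloor$.

TABLE I: Regret Exponents

| Range of $\delta$ | Known window | Best under this priority | Bound for Algorithm 2 |
|---|---|---|---|
| $(1/3,1/2)$ | $2/3$ | $3/4$ | $3/4$ |
| $(1/4,1/3)$ | $4/7$ | $5/8$ | $3/4$ |
| $(2/9,1/4)$ | $8/15$ | $9/16$ | $7/12$ |
| $(1/5,2/9)$ | $8/15$ | $13/24$ | $7/12$ |
| $(1/6,1/5)$ | $16/31$ | $13/24$ | $7/12$ |

Each entry in the third column is forced by (2) with $k=k_0=\lfloor T/(2D)\rfloor$. In the five rows, $U(h)$ has exponent $1/2$, $3/4$, $5/8$, $3/4$ and $3/4$, respectively.

These entries are also attainable together. Include right endpoints in each range, set $U=b$ above $T/2$, and use the exponent $1/2+1/(4(2^{k_0}-1))$ for $D\le T/6$. Constraints with $k<k_0$ have $U(h)=b$ and are automatic. Those with $k=k_0$ and $D>T/6$ are the ones just used. All others follow from $U(h)\ge\sqrt b$. Theorem 3 therefore applies.

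The jump at $\delta=2/9$ has no counterpart for known windows, since four batches fit on both sides of it. It occurs because round $T-3D$ crosses $T/3$, where the regret allowed for longer windows changes.

## VII. Conclusion

When dead returns are possible and the player cannot wait, the best guarantee for BD-MAB is the competitive ratio $\rho+(1-\rho)/K$. With waiting, bursts and time stamps, the admissible functions describe all attainable regret profiles up to a logarithmic factor. Robustness to an unknown window doubles the ratio of deadline to window needed for square-root regret, and waiting alone attains the doubled threshold. We have not determined the full frontier without time stamps. Theorems 2 and 4 bound it from the two sides.
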